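\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bt}{\bar{\tau}}
\DeclareMathOperator{\prox}{Prox}

\begin{document}

\title{\bf A Short Proof of When the Iteratively Reweighted $\ell_1$ Algorithm Is Exact for the Piece-wise Exponential Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proximal operator of the piece-wise exponential (PiE) penalty $1-e^{-|x|/\sigma}$ is often approximated by the iteratively reweighted $\ell_1$ (IRL1) algorithm. Lin, Li, and Liu determined, for every initial value, the inputs at which this algorithm misses the true proximal point. We give a short, self-contained proof of their full result. Two comparison inequalities show that the IRL1 limit is a thresholding rule, whose threshold is the minimum of $x+\frac{\lambda}{\sigma}e^{-x/\sigma}$ between zero and the initial value, $\lambda$ being the regularization parameter. One integration by parts shows that the proximal operator is the same rule with another threshold. The region of failure is then read off from the two thresholds.
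\end{abstract}

\section{Introduction}

In sparse optimization, the $\ell_0$-norm is commonly replaced by a continuous nonconvex surrogate. One such surrogate, used for instance in feature selection \cite{Bradley1998} and compressed sensing \cite{Malek2016}, is the piece-wise exponential (PiE) function $f_\sigma(x)=1-e^{-|x|/\sigma}$ with $\sigma>0$. For $\lambda>0$, its proximal operator is
$$
\prox_{\lambda f_\sigma}(\tau):=\arg\min_{x\in\bR}F(x),\qquad F(x):=\lambda f_\sigma(x)+\frac12(x-\tau)^2 .
$$
This operator was studied by Malek-Mohammadi et al.\ \cite{Malek2016} and fully determined by Liu, Zhou, and Lin \cite{LiuZhouLin}. Its threshold structure is shared by wide classes of concave penalties; see \cite[Proposition 3]{Lu2015} and \cite[Proposition IV.1]{Gagneux2025}.

The iteratively reweighted $\ell_1$ (IRL1) algorithm \cite{Candes2008,Zou2008} seeks a minimizer of $F$ by repeatedly linearizing the penalty, and it may end at a critical point that is not a minimizer. Lu et al.\ \cite{Lu2015} start this iteration at $\tau$ to find the largest critical point, which they then compare with $0$. Prater-Bennette, Shen, and Tripp \cite{Prater2022} found the exact regions of failure for the log-sum penalty and an arbitrary initial value. Following their method, Lin, Li, and Liu \cite[Theorems 3.3 and 3.4]{LinLiLiu} did the same for PiE. Their proof, the only one we know of, uses seven lemmas, a proposition, and two corollaries, together with the formulas of \cite{LiuZhouLin} and properties of the Lambert W function. It distinguishes the sequences that reach zero from those that stay positive, and branches further on $\tau$, on $\lambda/\sigma^2$, and on the position of the initial value among the critical points.

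In this paper, we derive both theorems from two short lemmas, one for the proximal operator and one for the iteration. Each is proved from scratch for all $\lambda$ and $\sigma$ at once. The main simplification is to compare the iterates with two points that do not depend on $\tau$: the initial value $x^{(0)}$, and the point of $[0,x^{(0)}]$ where the slope of $F$ is least. We never have to decide whether the iterates reach zero, nor whether $x^{(0)}$ lies above or below the largest critical point. The five cases in \cite[Theorem 3.4]{LinLiLiu} become instances of one formula.

The tools are classical. The function $g$ below and its global minimum appear in the study of thresholding rules by Antoniadis and Fan \cite{Antoniadis2001}. Monotonicity of the iterates is used in \cite[Lemma 7]{Prater2022} and \cite[Lemma 4.2]{LinLiLiu} for sequences that stay positive; we apply it directly to the truncated map.

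Section \ref{Section2} derives the proximal operator. Section \ref{Section3} states the two main theorems and recovers the adaptive initial values of \cite{LinLiLiu}. The main theorems are proved in Section \ref{Section4}, and Section \ref{Section5} concludes.

\section{A characterization of $\prox_{\lambda f_\sigma}$}\label{Section2}

By symmetry, and as in \cite{LinLiLiu}, we take $\tau>0$ throughout. Write $(t)_+:=\max\{t,0\}$ and
$$
g(x):=x+\frac{\lambda}{\sigma}e^{-\frac{x}{\sigma}}\quad(x\ge0),\qquad m:=\Big(\sigma\ln\frac{\lambda}{\sigma^2}\Big)_+ .
$$
Then $F'=g-\tau$ on $(0,\infty)$, and $m>0$ exactly when $\lambda>\sigma^2$. The derivative $g'(x)=1-\frac{\lambda}{\sigma^2}e^{-x/\sigma}$ is negative on $(0,m)$ and positive on $(m,\infty)$. We denote the inverses of the increasing and the decreasing branch of $g$ by
$$
x_1:[g(m),\infty)\to[m,\infty)\quad\mbox{and, if }m>0,\quad x_2:[g(m),g(0)]\to[0,m].
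$$

To compare a critical point with the origin, set
$$
D(x):=\int_0^x t\,g'(t)\,dt=\frac{x^2}{2}+\lambda\Big(\Big(\frac{x}{\sigma}+1\Big)e^{-\frac{x}{\sigma}}-1\Big).
$$
Integration by parts gives
\begin{equation}\label{parts}
F(0)-F(x)=\int_0^x(\tau-g(t))\,dt=D(x)\qquad\mbox{whenever } g(x)=\tau .
\end{equation}
The function $D$ starts at $0$, strictly decreases on $[0,m]$, and strictly increases to $+\infty$ on $[m,\infty)$. So it has a unique zero $x^*$ in $[m,\infty)$, and it is negative on $(0,x^*)$ and positive on $(x^*,\infty)$. Note that $x^*=0$ if $m=0$, and $x^*>m$ otherwise. Put
$$
\bt:=g(x^*).
$$
In view of \eqref{parts}, this is Maxwell's equal-area rule. The following formula is due to \cite{LiuZhouLin}, where $D(x)/x^2$ occurs as the derivative of an auxiliary function.

\begin{lemma}\label{ProxLem}
For all $\lambda,\sigma,\tau>0$,
\begin{equation}\label{prox}
\prox_{\lambda f_\sigma}(\tau)=
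\begin{cases}
\{0\}, & \tau<\bt,\\
\{0,x^*\}, & \tau=\bt,\\
\{x_1(\tau)\}, & \tau>\bt.
\end{cases}
\end{equation}
Moreover, if $\lambda>\sigma^2$, then $g(m)<\bt<g(0)$.
\end{lemma}
\begin{proof}
The function $F$ is continuous and coercive, and $F(-x)>F(x)$ for $x>0$. Hence minimizers exist and are nonnegative. A positive minimizer $p$ satisfies $g(p)=\tau$, and $D(p)\ge0$ by \eqref{parts}. Thus $p\ge x^*\ge m$, which forces $\tau\ge\bt$ and $p=x_1(\tau)$. It remains to compare $0$ with $x_1(\tau)$ for $\tau\ge\bt$. The difference $F(0)-F(x_1(\tau))=D(x_1(\tau))$ vanishes for $\tau=\bt$, where $x_1(\tau)=x^*$, and is positive for $\tau>\bt$. This proves \eqref{prox}.

Let $\lambda>\sigma^2$ and $\tau=\bt$. Since $F(0)=F(x^*)$, Rolle's theorem gives $c\in(0,x^*)$ with $g(c)=\bt=g(x^*)$. As $g$ is injective on $[m,\infty)$, we have $0<c<m$, so $g(m)<\bt<g(0)$.
\end{proof}

\begin{remark}
These are the objects of \cite{LinLiLiu}. If $g(x)=\tau$, then $w:=(x-\tau)/\sigma$ equals $g'(x)-1$ and solves $we^w=y$, where $y:=-\frac{\lambda}{\sigma^2}e^{-\tau/\sigma}$. So $x_1(\tau)=\tau+\sigma W_0(y)$ and $x_2(\tau)=\tau+\sigma W_{-1}(y)$, with $W_0\ge-1$ and $W_{-1}\le-1$ the real branches of the Lambert W function. For $\lambda>\sigma^2$, the threshold $\bt_{\lambda,\sigma}$ of \cite{LinLiLiu} is by definition the value of $g$ at the positive root of $D(x)/x^2=0$, so it equals $\bt$.
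\end{remark}

\section{Behavior of IRL1 in computing $\prox_{\lambda f_\sigma}$}\label{Section3}

Linearizing the penalty, as a function of $|x|$, at the current iterate turns the minimization of $F$ into soft thresholding. Given $x^{(0)}\ge0$, the IRL1 algorithm is therefore
\begin{equation}\label{IRL1}
x^{(k+1)}=T(x^{(k)}),\qquad T(x):=\Big(\tau-\frac{\lambda}{\sigma}e^{-\frac{x}{\sigma}}\Big)_+=\big(x+\tau-g(x)\big)_+ .
\end{equation}
Its limit will depend on $x^{(0)}$ only through
\begin{equation}\label{theta}
v:=\min\{x^{(0)},m\}\qquad\mbox{and}\qquad\theta:=g(v).
\end{equation}
Observe that $v$ is the unique minimizer of $g$ on $[0,x^{(0)}]$, and that $g\le\theta$ on $[v,m]$.

\subsection{The IRL1 limit versus $\prox_{\lambda f_\sigma}$}

The next two theorems are \cite[Theorems 3.3 and 3.4]{LinLiLiu}. We state the second in terms of the exact set of failure, and add formula \eqref{failure}, which contains all its cases.

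\begin{theorem}\label{MainTh1}
Let $\lambda\le\sigma^2$. For every $\tau>0$ and $x^{(0)}\ge0$, the sequence \eqref{IRL1} converges to the unique element of $\prox_{\lambda f_\sigma}(\tau)$.
\end{theorem}

\begin{theorem}\label{MainTh2}
Let $\lambda>\sigma^2$ and $x^{(0)}\ge0$. The sequence \eqref{IRL1} converges for every $\tau>0$. The set $E$ of those $\tau>0$ for which its limit is not in $\prox_{\lambda f_\sigma}(\tau)$ is
\begin{equation}\label{failure}
E=\{\theta\}\cup\{\tau:\ \tau\mbox{ lies strictly between }\theta\mbox{ and }\bt\}.
\end{equation}
In particular, with $I:=[\sigma(1+\ln\frac{\lambda}{\sigma^2}),\frac{\lambda}{\sigma}]$, we have the following.
\begin{itemize}
\item[{\bf(i)}] $E\subseteq I$.
\item[{\bf(ii)}] If $x^{(0)}\ge\sigma\ln\frac{\lambda}{\sigma^2}$, then the limit is $x_1(\tau)$ for every $\tau\in I$, and $E=[\sigma(1+\ln\frac{\lambda}{\sigma^2}),\bt)$.
\item[{\bf(iii)}] If $x_2(\bt)<x^{(0)}<\sigma\ln\frac{\lambda}{\sigma^2}$, then $E=[x_2^{-1}(x^{(0)}),\bt)$.
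\item[{\bf(iv)}] If $x^{(0)}=x_2(\bt)$, then $E=\{\bt\}$.
\item[{\bf(v)}] If $0\le x^{(0)}<x_2(\bt)$, then $E=(\bt,x_2^{-1}(x^{(0)})]$.
\end{itemize}
\end{theorem}

For example, $\lambda=2$ and $\sigma=1$ give $m=\ln2$ and $\bt\approx1.76295$ \cite[Table I]{LiuZhouLin}. The initial values $1$, $\frac12$, and $0$ fail exactly on $[1+\ln2,\bt)$, $[\frac12+2e^{-1/2},\bt)$, and $(\bt,2]$, respectively.

\subsection{Adaptive initial values}

When $\lambda>\sigma^2$, the set \eqref{failure} is never empty, so no fixed initial value serves all $\tau$. The remedy of \cite[Theorems 3.6 and 3.8]{LinLiLiu} can be stated for both ranges of $\lambda$ at once, since $\bt=\lambda/\sigma$ when $\lambda\le\sigma^2$. We include it for completeness, with the same mean value argument. It is not used in Section \ref{Section4}.

\begin{theorem}\label{InitTh}
Let $\lambda,\sigma,\tau>0$. Take $x^{(0)}=0$ if $\tau\le\bt$, and $x^{(0)}=\tau$ if $\tau>\bt$. Then the sequence \eqref{IRL1} converges to an element of $\prox_{\lambda f_\sigma}(\tau)$. In the first case it is identically zero. In the second, with $p:=x_1(\tau)$ and $q(x):=\frac{\lambda}{\sigma^2}e^{-x/\sigma}$, we have $q(p)<1$ and
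$$
q(\tau)^k(\tau-p)<x^{(k)}-p<q(p)^k(\tau-p)\qquad\mbox{for all }k\ge1 .
$$
\end{theorem}
\begin{proof}
If $\tau\le\bt$, then $\tau\le g(0)$ and $T(0)=0$. If $\tau>\bt$, then $m<p<g(p)=\tau$, so $q(p)=1-g'(p)<1$. Since $T(p)=p>0$, the truncation is inactive on $[p,\tau]$, where $T'=q$. By the mean value theorem,
$$
q(\tau)(x-p)<T(x)-p<q(p)(x-p)\qquad\mbox{for }x\in(p,\tau].
$$
As $T\le\tau$, the interval $(p,\tau]$ is invariant, and induction gives the bounds. In both cases the limit is a minimizer by \eqref{prox}.
\end{proof}

\section{Proof of Theorems \ref{MainTh1} and \ref{MainTh2}}\label{Section4}

One lemma describes the iteration completely. It says that the limit obeys the rule \eqref{prox}, with $\theta$ in place of $\bt$ and with the value $v$ at the threshold.

\begin{lemma}\label{LimitLem}
For all $\lambda,\sigma,\tau>0$ and $x^{(0)}\ge0$, the sequence \eqref{IRL1} converges to
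\begin{equation}\label{limit}
x^{(\infty)}=
\begin{cases}
0, & \tau<\theta,\\
v, & \tau=\theta,\\
x_1(\tau), & \tau>\theta.
\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
The map $T$ is nondecreasing, bounded, and continuous. Hence the sequence is monotone and converges to a fixed point $z$ of $T$. By \eqref{IRL1}, $z=0$ or $g(z)=\tau$.

Suppose $\tau\le\theta$. Then $\tau\le g(x^{(0)})$, so $T(x^{(0)})\le x^{(0)}$ and therefore $z\in[0,x^{(0)}]$. On this interval $g>\theta$, except that $g(v)=\theta$. Thus $z=0$ if $\tau<\theta$, and $z\in\{0,v\}$ if $\tau=\theta$.

Suppose $\tau\ge\theta$. Then $T(v)=v+\tau-\theta\ge v$, so $T$ maps $[v,\infty)$ into itself and $z\ge v$. If $\tau=\theta$, this leaves only $z=v$. If $\tau>\theta$, then $z=T(z)\ge T(v)>0$, so $g(z)=\tau>\theta$. Since $g\le\theta$ on $[v,m]$, we get $z>m$, that is, $z=x_1(\tau)$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{MainTh1}.}
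Here $m=0$, so $v=x^*=0$ and $\theta=\bt$. The rules \eqref{prox} and \eqref{limit} coincide. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{MainTh2}.}
Here $m>0$, so $x_1$ takes only positive values. Compare \eqref{limit} with \eqref{prox}. For $\tau<\theta$ the limit is $0$, which fails to be a minimizer exactly when $\tau>\bt$. For $\tau>\theta$ it is $x_1(\tau)$, which fails exactly when $\tau<\bt$. For $\tau=\theta$ it is $v\le m<x^*$, which always fails: positive minimizers are at least $x^*$, and $v=0$ gives $\tau=g(0)>\bt$. This proves \eqref{failure}.

The five statements now only record the position of $\theta$. Both $\theta$ and $\bt$ lie in $[g(m),g(0)]=I$, which gives (i). In (ii), $\theta=g(m)<\bt$ and $v=m=x_1(\theta)$. In (iii), (iv), and (v), $x^{(0)}\le m$, so $\theta=g(x^{(0)})=x_2^{-1}(x^{(0)})$. As $g$ strictly decreases on $[0,m]$, this number is respectively less than, equal to, and greater than $g(x_2(\bt))=\bt$. \hfill$\Box$

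\section{Conclusions}\label{Section5}

The IRL1 limit and the proximal operator of PiE both switch from $0$ to the branch $x_1$, the former at $\theta$ and the latter at $\bt$. The theorems of Lin, Li, and Liu, with all their endpoint cases, follow by comparing these two numbers.

The exponential plays no special role in \eqref{prox}, \eqref{failure}, and \eqref{limit}. Their proofs apply with $\lambda f_\sigma(x)$ replaced by $P(|x|)$, provided that $P\in C^2[0,\infty)$ is nondecreasing and concave, and that $g(x):=x+P'(x)$ has $g'<0$ on $(0,m)$ and $g'>0$ on $(m,\infty)$ for some $m\ge0$. (Here $D\to\infty$ because $g(x)\ge x$ and $D'\ge g'$ for large $x$; formula \eqref{failure} concerns $m>0$.) Taking $P(x)=\lambda\ln(1+x/\epsilon)$ and $m=(\sqrt\lambda-\epsilon)_+$ gives the log-sum results \cite[Theorems 2 and 3]{Prater2022} as well.

\end{document}
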